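# How Far Ahead Should Predictive Sampling Look?

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear predictive sampling (LinPS) explores a non-stationary bandit by sampling the reward parameter one timestep later than Thompson sampling does. We ask whether one timestep is the right amount, and answer this question for AR(1) linear bandits on the $d$-dimensional unit ball. Up to universal constants, the optimal long-run reward is the square root of an h-index: the largest $h$ such that $h$ coordinates each have durability at least $h$. LinPS falls short of this reward by a factor of $\Theta(d^{3/4})$ in the worst case. An explicit choice of lookahead reduces the factor to $O(\sqrt{\log d/\log\log d})$, and no choice does better, even if it adapts to the history. A separate lookahead for each coordinate attains a constant factor. Finally, when all coordinates have correlation time $\lambda$ and $1\ll\lambda\ll d$, we compute the limiting reward of every lookahead. The best one is about $\lambda\log(d/\lambda)$, and it is asymptotically Bayes-optimal.

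## 1 Introduction

An agent in a changing environment should pay for information only if that information will remain useful for long enough. Predictive sampling (Liu et al., 2023) implements this principle by directing exploration at the future. Zhu et al. (2023) base a neural algorithm on a particularly simple version, LinPS. Thompson sampling (TS) samples the parameter $\theta_{t+1}$ that generates the next reward. LinPS samples $\theta_{t+2}$ instead, and acts greedily given the sample.

The same construction works with $\theta_{t+1+k}$ for any *lookahead* $k$. This gives a family of agents that runs from TS at $k=0$, through LinPS at $k=1$, to the greedy agent at $k=\infty$. Information that survives one timestep need not survive long enough to repay its cost, so it is unclear why $k=1$ should be preferred. Which lookahead should an agent use, and how close to optimal can it then get?

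We answer both questions for the AR(1) parameter process of Zhu et al., with actions in the unit ball. We compare each agent directly with the Bayes-optimal policy. The table previews our results for unit noise variance.

| Learning target | Worst-case ratio of optimal reward to the agent's reward |
|---|---|
| $\theta_{t+1}$ (TS) | unbounded |
| $\theta_{t+2}$ (LinPS) | $\Theta(d^{3/4})$ |
| $\theta_{t+1+k}$, with the best fixed or adaptive $k$ | $\Theta\big(\sqrt{\log d/\log\log d}\big)$ |
| a separate lookahead for each coordinate | $\Theta(1)$ |

We also find the optimal lookahead when all coordinates drift at the same slow rate in high dimension. It is so long that the correlation between the target and the current parameter tends to zero. With this lookahead, predictive sampling earns a $1-o(1)$ fraction of the optimal reward.

## 2 Related Work

**Learning Targets.** Liu et al. (2023) introduce predictive sampling with future rewards as its target. They give a noiseless example in which it does not respond to durability. They also ask whether it uses durability near-optimally, and whether better targets exist. We address these questions for the future-parameter version of Zhu et al. (2023), which is the closest work to ours. The idea of aiming at a less informative target appears in Russo and Van Roy (2022), Arumugam and Van Roy (2021), and, for changing environments, Min and Russo (2023). Song et al. (2026) direct exploration at future optimal actions. The guarantees in these papers are additive regret bounds, which do not determine the fraction of the optimal reward that an agent earns.

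**Autoregressive Bandits.** Regret against an oracle is studied by Bogunovic et al. (2016), Chen et al. (2023), and Mandl and Kekkonen (2026). Gornet et al. (2025) consider linear Gaussian dynamics with actions on the sphere, and lower-bound regret in terms of an assumed lower bound on the filtering error. We give matching upper and lower bounds on reward that are explicit in the model parameters.

**High-Dimensional Linear Bandits.** Deshpande and Montanari (2013) find the order of the optimal reward in a stationary, isotropic linear bandit when data are scarce. We borrow their use of reward as the criterion, and their approach of controlling it through the second moment of the posterior mean. Singhvi et al. (2026) obtain exact asymptotics in a stationary model where greedy selection among candidate actions is optimal to first order. Neither work involves drift or a choice of lookahead.

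## 3 AR(1) Linear Bandits

We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms. The letters $c,C$ denote positive universal constants that may change between occurrences. We write $a\asymp b$ if $cb\le a\le Cb$.

**Definition 1 (AR(1) Linear Bandit on the Ball).** Let $1>\gamma_1\ge\dots\ge\gamma_d\ge0$ with $\gamma_1>0$, let $\Gamma=\mathrm{diag}(\gamma_i)$, and let $\sigma>0$. The parameter satisfies $\theta_1\sim\mathcal N(0,I)$ and
$$\theta_{t+1}=\Gamma\theta_t+\zeta_{t+1},\qquad \zeta_{t+1}\sim\mathcal N(0,I-\Gamma^2).$$
At each timestep $t\ge0$, the agent selects $A_t\in\mathbb R^d$ with $|A_t|\le1$ and observes
$$R_{t+1}=A_t^\top\theta_{t+1}+\eta_{t+1},\qquad \eta_{t+1}\sim\mathcal N(0,\sigma^2).$$
The initial parameter and all noise variables are independent. The agent knows $\Gamma$ and $\sigma$.

The parameter process is that of Example 3 in Zhu et al. (2023). We replace their finite, context-dependent sets of features with the ball.

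### 3.1 Policy and Performance

A policy $\pi$ selects $A_t$ as a randomized function of the history $H_t=(A_0,R_1,\dots,A_{t-1},R_t)$. Its long-run reward and the optimal long-run reward are
$$V(\pi)=\limsup_{T\to\infty}\frac1T\sum_{t=0}^{T-1}\mathbb E[R_{t+1}],\qquad V_*=\sup_\pi V(\pi).$$

### 3.2 Durability

**Definition 2 (Durability Index).** Let $s=1+\sigma^2$. The durability of coordinate $i$ and the durability index of the bandit are
$$\tau_i=\frac{\gamma_i^2}{s(1-\gamma_i^2)},\qquad h=\max_{1\le n\le d}\min\{n,\tau_n\}.$$

Thus $\tau_i$ is a correlation time, measured in units of the time needed to learn one coordinate. The number $h$ is a real-valued version of the index of Hirsch (2005). The definition implies
$$\tau_{\lceil h\rceil}\ge h,\qquad \#\{i:\tau_i>h\}\le h,\qquad \min\{1,h\}=\min\{1,\tau_1\},\qquad \gamma_i^2\ge\tfrac12\min\{1,\tau_i\}.\tag{1}$$

## 4 Predictive Sampling with Lookahead

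### 4.1 The Algorithm

At each timestep, an agent with lookahead $k\in\{0,1,\dots,\infty\}$:

1. samples $\hat\theta$ from the posterior $\mathbb P(\theta_{t+1+k}\in\cdot\mid H_t)$;
2. computes $X_t=\mathbb E[\theta_{t+1}\mid H_t,\theta_{t+1+k}=\hat\theta]$;
3. selects $A_t=X_t/|X_t|$, or the first basis vector $e_1$ if $X_t=0$.

For $k=\infty$ there is no target, and $X_t$ is the posterior mean. We write $V_k$ for the long-run reward of this agent.

An agent with *coordinatewise lookaheads* $k_1,\dots,k_d$ uses the target $(\theta_{t+1+k_i,\,i})_i$, omitting coordinates with $k_i=\infty$. Each of these agents needs one Kalman update and one Gaussian sample per timestep, whatever the lookahead (Lemma 2).

### 4.2 Theoretical Insights and Analysis

All proofs are in the appendix.

#### 4.2.1 Which Information Is Worth Acquiring

We first determine what an optimal agent earns.

**Theorem 1 (Optimal Reward).** *In every AR(1) linear bandit on the ball,*
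$$c\sqrt h\le V_*\le\sqrt{2h}.$$
*If $h\ge1$, the lower bound is attained by taking $k_i=1$ for $i\le\lceil h\rceil$ and $k_i=\infty$ otherwise. The greedy agent always earns at least $c\sqrt{\min\{1,h\}}$.*

An agent that divides its attention among $n$ coordinates can track them only if they have durability of order $n$ or more. It then earns about $\sqrt n$. Whether a coordinate lasts long enough to be worth learning therefore depends on how many others compete with it.

Theorem 1 also explains why we study reward. The regret benchmark of Zhu et al. knows $\theta_t$ and earns $\mathbb E|\Gamma\theta_t|$, which is of order $\sqrt d$ when $\gamma_d\ge1/2$. If $h=o(d)$, an optimal agent and an agent that always selects $0$ have the same regret to first order. In this regime, even regret bounds that are tight up to constants cannot distinguish them.

#### 4.2.2 One Step Is Not Enough

**Theorem 2 (Reward of a Short Lookahead).** *If $\sigma\ge1$ and $\gamma_d^{\,k}\ge1/2$, with the convention $0^0=1$, then*
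$$V_k\asymp\frac1{\sqrt d}\sum_{i=1}^d\min\Big\{1,\frac{\tau_i}d\Big\}.$$

The right side does not involve $k$. In particular, LinPS and TS earn the same reward up to a constant whenever $\sigma\ge1$ and $\gamma_d\ge1/2$. A coordinate contributes fully to the sum only if its durability is at least $d$, whereas the relevant threshold in Theorem 1 is $h$.

**Example 1 (A Few Lasting Coordinates).** Let $\sigma=1$. Give $\lceil\sqrt d\rceil$ coordinates durability $\sqrt d$, and give the rest $\gamma_i^2=1/2$. Then $h=\sqrt d$, so $V_*\asymp d^{1/4}$, while Theorem 2 gives $V_1\asymp d^{-1/2}$. The optimal reward diverges, and the reward of LinPS tends to zero.

This example is the worst possible, up to a constant.

**Corollary 1 (Worst Case of LinPS).** *Let $\sigma=1$. For every $d$,*
$$\sup_\Gamma\frac{V_*}{V_1}\asymp d^{3/4},\qquad \sup_\Gamma\frac{V_*}{V_0}=\infty.$$

#### 4.2.3 The Best Lookahead

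Under the prior, the target $\theta_{t+1+k}$ explains an amount $\sum_i\gamma_i^{2k}$ of the total variance of $\theta_{t+1}$. The next result says to look ahead until this amount falls somewhat below $h$.

**Theorem 3 (Worst Case of the Best Lookahead).** *Let $d\ge3$ and $L=\log d/\log\log d$.*

*(a) In any AR(1) linear bandit on the ball, take $k=\infty$ if $h<L$. Otherwise, take the smallest $k$ such that $\sum_i\gamma_i^{2k}\le h/L$. Then $V_k\ge cV_*/\sqrt L$.*

*(b) There is a bandit with $\sigma=1$ in which every agent that uses a common lookahead $k_t\in\{0,1,\dots,\infty\}$ at each timestep earns at most $CV_*/\sqrt L$. This holds even if $k_t$ is a randomized function of $H_t$.*

The bandit in part (b) has a small group of lasting coordinates and a very large group of somewhat less lasting ones. Any lookahead long enough to suppress the large group also stops deliberate exploration of the small group. The main step of the proof shows that exploitation cannot supply the missing information.

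With a single drift rate, we can identify the best lookahead precisely.

**Theorem 4 (Exact Asymptotics).** *Fix $\sigma>0$, and let $\beta=\sqrt{1+\sigma^2}-\sigma$ and $x_*=\sigma\beta/s$. Consider a sequence of bandits with all $\gamma_i=\gamma$, such that $\lambda=\gamma^2/(1-\gamma^2)\to\infty$ and $d/\lambda\to\infty$.*

*(a) If $d\gamma^{2k}/\lambda\to x\in[0,\infty]$, then $V_k/\sqrt\lambda\to v(x)$. Here $v(0)=v(\infty)=0$, and otherwise*
$$v(x)=\frac y{\sqrt{x+y}},\qquad\text{where } y>0 \text{ solves }\ \sigma^2y^2+sxy=x.$$

*(b) The optimal reward satisfies $V_*/\sqrt\lambda\to\beta$. Moreover, $V_k/V_*\to1$ if and only if*
$$k=\frac{\log\big(d/(\lambda x_*)\big)+o(1)}{\log(1/\gamma^2)}.$$

The optimal lookahead is therefore $(1+o(1))\lambda\log(d/\lambda)$. Only lookaheads within $O(\lambda)$ of the optimum earn a non-vanishing fraction of $V_*$. Even looking a fixed number of correlation times ahead earns a vanishing fraction.

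## 5 Conclusion and Future Work

Our results use the symmetry of the ball and knowledge of $\Gamma$. We do not know the best lookahead for general feature sets or unknown dynamics. We have not optimized constants, and the separation in Theorem 3(b) requires very large $d$. Whether longer lookaheads improve the neural algorithm of Zhu et al. is an empirical question that we have not tested.

Within the model studied here, the lookahead determines whether predictive sampling is near-optimal. One step can lose a polynomial factor in the dimension. The best common lookahead loses a factor of order $\sqrt{\log d/\log\log d}$ in the worst case, and asymptotically nothing in the setting of Theorem 4.

## Appendix A Technical Proofs

### A.1 General Bounds

We begin with facts that hold for every policy. The posterior of $\theta_{t+1}$ given $H_t$ is $\mathcal N(\mu_t,\Sigma_t)$, where $\mu_0=0$, $\Sigma_0=I$, and $0\prec\Sigma_t\preceq I$. Let
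$$q_t=A_t^\top\Sigma_tA_t,\qquad u_t=\frac{\Sigma_tA_t}{\sqrt{\sigma^2+q_t}},\qquad U_t=\mu_t^\top\Sigma_t\mu_t.$$
The Kalman filter gives
$$\mu_{t+1}=\Gamma(\mu_t+\xi_tu_t),\qquad I-\Sigma_{t+1}=\Gamma(I-\Sigma_t+u_tu_t^\top)\Gamma.\tag{2}$$
Here $\xi_t\sim\mathcal N(0,1)$ is independent of $H_t$ and of the randomization used to select $A_t$. Since $\Sigma_t^2\preceq\Sigma_t$ and $q_t\le1$,
$$|u_t|^2\le\frac{q_t}{\sigma^2+q_t}\le\frac1s.\tag{3}$$

For a process $f_t$ with bounded expectations, write $\langle f\rangle=\lim_T\frac1T\sum_{t<T}\mathbb Ef_t$. We take the limit along a subsequence of horizons that attains $V(\pi)$ and on which the finitely many averages used below converge. These averages obey the inequalities of Jensen and Hölder, and $\langle f_{t+1}-f_t\rangle=0$. Every moment of $\mu_t$ is bounded in $t$, because $\mu_t$ is a conditional expectation of a standard Gaussian vector. Dropping time subscripts, we have
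$$V(\pi)=\langle\mu^\top A\rangle\le\langle|\mu|^2\rangle^{1/2}.\tag{4}$$

**Lemma 1.** *Let $m_i=\langle\mu_i^2\rangle$ and $\kappa=(1-\gamma_d^2)/(1-\gamma_1^2)$. Every policy satisfies the following.*

*(a) $\mathrm{tr}(I-\Sigma_t)\le\min\{\tau_1,2h\}$ surely, and $\mathbb E|\mu_t|^2$ obeys the same bound.*

*(b) $m_i=1-\langle\Sigma_{ii}\rangle=s\tau_i\langle u_i^2\rangle$.*

*(c) $\langle(A^\top\Sigma\mu)^2\rangle\le s\langle(u^\top\mu)^2\rangle\le4\kappa$.*

*(d) For every coordinate projection $P$, $\ \langle|P\mu|^4\rangle\le3\tau_1\big(1+s\langle|\mu|^2|Pu|^2\rangle\big)$.*

*Proof.* The law of total variance gives $\mathbb E\mu_{t,i}^2=1-\mathbb E\Sigma_{t,ii}$.

(a) For $0\le n<d$, let $D_t=\sum_{i>n}(1-\Sigma_{t,ii})$. By (2) and (3), $D_{t+1}\le\gamma_{n+1}^2(D_t+1/s)$. Since $D_0=0$, induction gives $D_t\le\tau_{n+1}$. Hence $\mathrm{tr}(I-\Sigma_t)\le n+\tau_{n+1}$, which also holds for $n=d$ with $\tau_{d+1}=0$. Take $n=0$, and then $n=\#\{i:\tau_i>h\}$.

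(b) By (2), $m_i=\gamma_i^2(m_i+\langle u_i^2\rangle)$.

(c) The first inequality follows from $\sigma^2+q_t\le s$. Let $\mu^+=\mu_t+\xi_tu_t$ and $\Sigma^+=\Sigma_t-u_tu_t^\top$, so that $0\preceq\Sigma^+\preceq I$. By (2),
$$U_{t+1}=(\mu^+)^\top\big[\Gamma^2\Sigma^+\Gamma^2+\Gamma^2(I-\Gamma^2)\big]\mu^+.$$
The bracketed matrix is within $3(1-\gamma_d^2)$ of $\Sigma^+$ in operator norm. Part (a) gives $\mathbb E|\mu^+|^2\le\tau_1+1/s=1/(s(1-\gamma_1^2))$. Integrating over $\xi_t$ gives
$$\mathbb E[(\mu^+)^\top\Sigma^+\mu^+]\le\mathbb E[U_t-(u_t^\top\mu_t)^2]+1/s.$$
Therefore $\mathbb EU_{t+1}\le\mathbb EU_t-\mathbb E(u_t^\top\mu_t)^2+(1+3\kappa)/s$. Average over $t$ and use $\kappa\ge1$.

(d) For fixed vectors $a,b$, we have $\mathbb E|a+\xi b|^4\le|a|^4+6|a|^2|b|^2+3|b|^4$. Thus
$$\langle|P\mu|^4\rangle\le\gamma_1^4\big(\langle|P\mu|^4\rangle+6\langle|\mu|^2|Pu|^2\rangle+3/s^2\big).$$
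Rearrange, using $\gamma_1^4/(1-\gamma_1^4)\le s\tau_1/2$. ∎

We now turn to predictive sampling. Given lookaheads $k_i$, define
$$w_i=\gamma_i^{2k_i},\qquad W=\sum_iw_i,\qquad w=\max_iw_i,\qquad G=\mathrm{diag}(\sqrt{w_i}).$$
Let $\mathbb E_t$ denote expectation given $H_t$ and the lookaheads in use at time $t$.

**Lemma 2.** *Under this conditioning, $X_t\sim\mathcal N(\mu_t,S_t)$, where $S=\Sigma GK^{-1}G\Sigma$ and $K=G\Sigma G+I-G^2$. Moreover,*
$$\Sigma G^2\Sigma\preceq S\preceq wI,\qquad \mathrm{tr}\,S\le W.$$

*Proof.* The target equals $G\theta_{t+1}$ plus independent $\mathcal N(0,I-G^2)$ noise, where omitted coordinates are represented by pure noise. Gaussian conditioning gives the formula for $S$. The lower bound follows from $0\prec K\preceq I$.

Since $G\Sigma G\preceq wI$, we have $(1-w)G\Sigma G\preceq w(I-G^2)$, that is, $G\Sigma G\preceq wK$. Hence $\|K^{-1/2}G\Sigma^{1/2}\|^2\le w$, and so $S\preceq w\Sigma\preceq wI$. Finally,
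$$\mathrm{tr}\,S\le\mathrm{tr}(K^{-1}G\Sigma G)=d-\mathrm{tr}\big(K^{-1}(I-G^2)\big)\le d-\mathrm{tr}(I-G^2)=W.\qquad∎$$

**Lemma 3.** *Let $X\sim\mathcal N(\mu,S)$, $Z=|\mu|^2+\mathrm{tr}\,S>0$, and $A=X/|X|$. Let $g\sim\mathcal N(0,I)$.*

*(a) $\mathbb E[AA^\top]\succeq(\mu\mu^\top+S)/(3Z)$.*

*(b) $\mathbb E|\sqrt ZA-X|^2=\mathbb E(\sqrt Z-|X|)^2\le4\|S\|$.*

*(c) For every matrix $M$, $\ Z\,\mathbb E|MA|^2\le2|M\mu|^2+10\|S\|\,\|M\|_F^2$.*

*(d) $\mathbb E[\mu^\top A]\ge|\mu|^2/\sqrt{3Z}$. If $S\ne0$, then also $\mathbb E[\mu^\top A]\le\mathbb E\big[(g^\top\mu)^2/\sqrt{g^\top Sg}\big]$.*

*Proof.* A scalar Gaussian $N$ with any mean satisfies $\mathbb EN^4\le3(\mathbb EN^2)^2$. By Cauchy–Schwarz, any two scalar Gaussians therefore satisfy
$$\mathbb E[N_1^2N_2^2]\le3\,\mathbb EN_1^2\,\mathbb EN_2^2.\tag{5}$$
We also use the following form of Hölder's inequality, for $Y\ge0$ and $Q>0$:
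$$\mathbb E\big[Y/\sqrt Q\big]\ge(\mathbb EY)^{3/2}\big/(\mathbb E[YQ])^{1/2}.\tag{6}$$

(a) For any vector $z$, Cauchy–Schwarz and (5) give
$$\big(\mathbb E(z^\top X)^2\big)^2\le\mathbb E(z^\top A)^2\;\mathbb E\big[(z^\top X)^2|X|^2\big]\le\mathbb E(z^\top A)^2\cdot3Z\,\mathbb E(z^\top X)^2.$$

(b) We have $(\sqrt Z-|X|)^2\le(Z-|X|^2)^2/Z$, and $\mathrm{Var}(|X|^2)=2\,\mathrm{tr}\,S^2+4\mu^\top S\mu\le4\|S\|Z$.

(c) By (b), $Z\,\mathbb E|MA|^2\le2\,\mathbb E|MX|^2+8\|M\|^2\|S\|$. Also, $\mathbb E|MX|^2\le|M\mu|^2+\|S\|\|M\|_F^2$.

(d) The cases $S=0$ and $\mu=0$ are immediate. Otherwise, let $a=|g^\top\mu|$, $b=|S^{1/2}g|$, and $\varphi(z)=\int_0^ze^{-r^2/2}dr$. The identity $x/|x|=\sqrt{\pi/2}\,\mathbb E[g\,\mathrm{sign}(g^\top x)]$ gives
$$\mathbb E[\mu^\top A]=\mathbb E[a\,\varphi(a/b)].$$
The upper bound follows from $\varphi(z)\le z$.

The function $\varphi(z)-z/\sqrt{1+z^2}$ vanishes at $0$ and has a positive limit at infinity. Its derivative has the sign of $3\log(1+z^2)-z^2$, which is first positive and then negative. The function is therefore nonnegative, so $\mathbb E[\mu^\top A]\ge\mathbb E[a^2/\sqrt{a^2+b^2}]$. Now apply (6), noting that $\mathbb E[a^2(a^2+b^2)]\le3|\mu|^2Z$ by (5). ∎

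From now on, $Z_t=|\mu_t|^2+\mathrm{tr}\,S_t$. Ratios with denominator $Z_t=0$ are read as zero. The next lemma limits what an agent learns by following its posterior mean.

**Lemma 4.** *For any lookaheads, possibly chosen adaptively, $\langle U^2/Z\rangle\le12\kappa$. Moreover, for every coordinate projection $P$ of rank $n$,*
$$\sigma^2\langle|\mu|^2|Pu|^2\rangle\le7\sqrt{\kappa\tau_1}+10n\,\langle w|\mu|^2/Z\rangle.$$

*Proof.* Lemma 3(a) gives $\mathbb E_t(A^\top\Sigma\mu)^2\ge U^2/(3Z)$, so the first claim follows from Lemma 1(c).

Apply Lemma 3(c) with $M=P\Sigma$. Since $|P\Sigma\mu|^2\le U$ and $\|P\Sigma\|_F^2\le n$, we obtain $\sigma^2Z\,\mathbb E_t|Pu|^2\le2U+10nw$. Multiply by $|\mu|^2/Z$ and average. Because $|\mu|^2\le Z$, the first term is controlled by
$$\langle|\mu|^2U/Z\rangle\le\langle|\mu|^2\rangle^{1/2}\langle U^2/Z\rangle^{1/2}\le\sqrt{12\kappa\tau_1}.\qquad∎$$

The following result lower-bounds the reward of any fixed lookaheads.

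**Theorem 5 (General Reward Bound).** *Fix lookaheads with $W>0$. For every $B\ge\max\{W,\gamma_1^2\}$, the long-run reward $V$ of the agent satisfies*
$$V\ge c\min\Big\{\sqrt B,\frac{F(B)}{\sqrt B}\Big\},\qquad\text{where } F(B)=\sum_{i=1}^d\min\Big\{1,\frac{\tau_iw_i}B\Big\}.$$

*Proof.* Let $\rho=\langle|\mu|^2/\sqrt{B+|\mu|^2}\rangle$. Lemmas 2 and 3(d) give $V\ge\rho/\sqrt3$, so we may assume $\rho\le\sqrt B/8$. Let $\chi_t$ be the indicator of $|\mu_t|^2\le B$. When $\chi_t=0$, the quantity averaged in $\rho$ is at least $\sqrt{B/2}$. Hence $\langle1-\chi\rangle\le1/4$. Let $J=\{i:m_i>1/2\}$ and $n=|J|$.

*Coordinates in $J$.* Let $Y=\sum_{i\in J}\mu_i^2$. Then $n/2\le\langle Y\rangle\le n$. Conditional Jensen gives $\langle Y^2\rangle\le\mathbb E(\sum_{i\in J}\theta_{1,i}^2)^2\le3n^2$. For $n\ge1$, (6) yields
$$\rho\ge\Big\langle\frac Y{\sqrt{B+Y}}\Big\rangle\ge\frac{(n/2)^{3/2}}{\sqrt{nB+3n^2}}\ge c\min\Big\{\sqrt B,\frac n{\sqrt B}\Big\}.\tag{7}$$
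The final bound is trivial for $n=0$.

*Coordinates outside $J$.* For $i\notin J$, we have $\langle\chi\Sigma_{ii}\rangle\ge1/2-1/4$, so $\langle\chi\Sigma_{ii}^4\rangle\ge4^{-4}$. When $\chi=1$ we have $Z\le2B$, and Lemmas 2 and 3(a) give
$$s\,\mathbb E_tu_i^2\ge\mathbb E_t(\Sigma A)_i^2\ge\frac{(\Sigma^2G^2\Sigma^2)_{ii}}{6B}\ge\frac{w_i\Sigma_{ii}^4}{6B}.$$
Consequently,
$$s\langle\chi u_i^2\rangle\ge c\,w_i/B\qquad(i\notin J).\tag{8}$$

*From learning to reward.* Let $\psi(a)=\sqrt{B+|a|^2}-\sqrt B$. This function is convex, its Hessian is at least $B(B+|a|^2)^{-3/2}I$, and $\psi(a)\le|a|^2/\sqrt{B+|a|^2}$. If $|a|^2,|b|^2\le B$, then
$$\mathbb E\psi(a+\xi b)-\psi(a)\ge c|b|^2/\sqrt B.\tag{9}$$
Indeed, the linear Taylor term has mean zero and the remainder is nonnegative. On the event $|\xi|\le1$, the Hessian along the segment is at least $5^{-3/2}B^{-1/2}I$.

Define $\Phi(a)=\sum_{j\ge0}\psi(\Gamma^ja)$, which is bounded by a multiple of $|a|^2$. By (2),
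$$\Phi(\mu_{t+1})-\Phi(\mu_t)=-\psi(\mu_t)+\sum_{j\ge1}\big[\psi(\Gamma^j\mu_t+\xi_t\Gamma^ju_t)-\psi(\Gamma^j\mu_t)\big].$$
Each bracket has nonnegative mean over $\xi_t$, by convexity. When $\chi_t=1$, (9) applies to each bracket, since $|\Gamma^ju_t|^2\le\gamma_1^2\le B$. Also, $\sum_{j\ge1}|\Gamma^ju|^2=\sum_is\tau_iu_i^2$. Averaging and using (8), we obtain
$$\rho\ge\langle\psi(\mu)\rangle\ge\frac c{\sqrt B}\sum_is\tau_i\langle\chi u_i^2\rangle\ge\frac c{\sqrt B}\sum_{i\notin J}\frac{\tau_iw_i}B.$$
Combine this with (7) and $F(B)\le n+\sum_{i\notin J}\tau_iw_i/B$. ∎

### A.2 Proof of Theorem 1

The upper bound follows from (4) and Lemma 1(a).

Suppose $h\ge1$, and use the stated lookaheads with $B=\lceil h\rceil$. For $i\le B$, (1) gives $\tau_i\ge h\ge B/2$ and $w_i\ge1/2$. Thus $F(B)\ge B/4$. Since $W\le B$, Theorem 5 gives a reward of at least $c\sqrt h$.

Now consider the greedy agent. By induction, $A_t=\pm e_1$, the vector $\mu_t$ is a multiple of $e_1$, and $\Sigma_t$ is diagonal and deterministic. The variables $\xi_tA_{t,1}$ are independent standard Gaussians. By (2), $\mu_{t,1}$ is therefore a centered Gaussian, with variance $x_t\le\min\{1,\tau_1\}$.

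Lemma 1(b) and Jensen's inequality give $m_1\ge\tau_1(1-m_1)^2$. Hence $m_1\ge\min\{1,\tau_1\}/4$, and
$$V_\infty=\sqrt{2/\pi}\,\langle\sqrt x\rangle\ge\frac{c\,m_1}{\sqrt{\min\{1,\tau_1\}}}\ge c\sqrt{\min\{1,h\}}.$$
This also proves the lower bound on $V_*$ when $h<1$. ∎

### A.3 Proof of Theorem 2

Let $F_0=\sum_i\min\{1,\tau_i/d\}\le d$. Since every $w_i\ge1/4$, Theorem 5 with $B=d$ gives $V_k\ge cF_0/\sqrt d$.

For the upper bound, first suppose $h\ge d/100$. By (1), $F_0\ge h^2/d\ge cd$, so $V_k\le\sqrt{2d}\le CF_0/\sqrt d$.

Now suppose $h<d/100$. By Lemma 1(a), fewer than $d/25$ eigenvalues of $\Sigma_t$ are below $1/2$. Let $\Pi$ project onto the remaining eigenspaces, so that its rank is $r>24d/25$. Lemma 2 gives $S\succeq\Pi/16$, and hence $Z\ge d/17$.

Let $J=\{i:\tau_i\le d/200\}$ and $M=\mathrm{diag}(\sqrt{\tau_i}\,\mathbf 1_{i\in J})\,\Sigma$. Then $|M\mu|^2\le d|\mu|^2/200$ and $\|M\|_F^2\le dF_0$. Since $s/\sigma^2\le2$, Lemmas 1(b) and 3(c) give
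$$\sum_{i\in J}m_i\le2\langle|MA|^2\rangle\le0.34\,\langle|\mu|^2\rangle+340F_0.$$
At most $200F_0$ coordinates lie outside $J$, and each has $m_i\le1$. It follows that $\langle|\mu|^2\rangle\le CF_0$.

By Lemma 3(d), $\mathbb E_t[\mu^\top A]\le4\,\mathbb E_g[(g^\top\mu)^2/|\Pi g|]$. If $d\le25$, then $\Pi=I$ and the last expectation equals $|\mu|^2\,\mathbb E|g|/d\le|\mu|^2/\sqrt d$. If $d>25$, Cauchy–Schwarz and $\mathbb E|\Pi g|^{-2}=1/(r-2)$ bound it by $\sqrt3|\mu|^2/\sqrt{r-2}$. In both cases,
$$V_k\le C\langle|\mu|^2\rangle/\sqrt d\le CF_0/\sqrt d.\qquad∎$$

### A.4 Proof of Corollary 1

Example 1 shows that the supremum for LinPS is at least $cd^{3/4}$. For the reverse bound, apply Theorem 5 with $w_i=\gamma_i^2$ and $B=W$. We bound $F(W)$ in two ways.

First, $\tau_i\ge w_i/2$, so Cauchy–Schwarz gives
$$F(W)\ge\frac{\sum_iw_i^2}{2W}\ge\frac W{2d}.$$
Second, let $n=\lceil h\rceil$. By (1), $W\ge nw_n\ge h/2$, and therefore
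$$F(W)\ge\min\Big\{n,\frac{n\tau_nw_n}W\Big\}\ge\frac{h^2}{2W}.$$
The geometric mean of these bounds, with weights $3/4$ and $1/4$, gives $F(W)\ge\frac12\sqrt{Wh}\,d^{-3/4}$. Since also $W\ge h/2$, we conclude that $V_1\ge c\sqrt h\,d^{-3/4}\ge cV_*d^{-3/4}$.

For TS, let every $\tau_i=\tau<1$. Theorems 1 and 2 give $V_*/V_0\asymp\sqrt{d/\tau}$, which diverges as $\tau\to0$. ∎

### A.5 Proof of Theorem 3

Note that $L\ge e$ and $\log L\ge\frac12\log\log d$.

**Part (a).** If $h<L$, Theorem 1 gives $V_\infty\ge c\sqrt{h/L}$, as required. Otherwise, let $B=h/L\ge1$ and write $\gamma_i^2=e^{-\epsilon_i}$, so that $s\tau_i=1/(e^{\epsilon_i}-1)$.

The first $\lceil h\rceil$ coordinates have $\epsilon_i\le1/(sh)$. Hence $h/L\ge W\ge he^{-k/(sh)}$, which gives
$$k\ge sh\log L\ge2.$$

Let $J=\{i:\gamma_i^{2(k-1)}\ge1/(2d)\}$. By minimality of $k$,
$$\sum_{i\in J}\gamma_i^{2(k-1)}\ge B-\tfrac12\ge B/2.$$
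For $i\in J$,
$$\epsilon_i\le\frac{\log(2d)}{k-1}\le\frac{4\log d}{sh\log L}\le\frac8{sB}\le8.$$
These coordinates therefore satisfy $\gamma_i^2\ge e^{-8}$ and $\tau_i\ge\gamma_i^2/(s\epsilon_i)\ge cB$. It follows that $F(B)\ge c\sum_{i\in J}w_i\ge cB$. Theorems 5 and 1 give $V_k\ge c\sqrt{h/L}\ge cV_*/\sqrt L$.

**Part (b).** For $d<2^{20}$, the claim holds by enlarging $C$. Otherwise, let $\ell\ge2$ be the largest integer with $\ell^{5(\ell+2)}\le d$. Then $\log d<5(\ell+3)\log(\ell+1)$ and $\ell+1\le\log d$, so $\ell\ge cL$. Set $n=\ell^5$ and
$$\gamma_i^2=e^{-1/n}\quad(i\le n),\qquad\gamma_i^2=e^{-\ell/n}\quad(i>n).$$
This bandit has $n/4\le\tau_1\le n/2$, $\tau_d\le n/(2\ell)$, $\kappa\le\ell$, and $d\ge n^{\ell+2}$. In particular, $h\ge n/4$, so $V_*\ge c\ell^{5/2}$.

At any timestep, the weights $w_i$ equal $w$ on the first $n$ coordinates and $w^\ell$ on the others. If $w\le1/n$, then $nw|\mu|^2/Z\le1$. If $w>1/n$, Lemmas 2 and 1(a) give
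$$Z\ge w^\ell\,\mathrm{tr}\,\Sigma^2\ge n^{-\ell}(d-2\tau_1)\ge n^2/2.$$
Whichever lookahead is chosen, we therefore have $nw|\mu|^2/Z\le1+2|\mu|^2/n$. By Lemma 1(a), the right side has average at most $2$.

Let $P$ project onto the first $n$ coordinates. Lemma 4 gives
$$\langle|\mu|^2|Pu|^2\rangle\le5\ell^3+20\le8\ell^3.$$
Lemma 1(d) then gives $\langle|P\mu|^4\rangle\le25\ell^8$, so $\langle|P\mu|^2\rangle\le5\ell^4$. For the remaining coordinates, Lemma 1(b) and (3) give $\sum_{i>n}m_i\le\tau_d\le\ell^4/2$. By (4), the agent earns at most
$$\sqrt6\,\ell^2\le CV_*/\sqrt\ell\le CV_*/\sqrt L.\qquad∎$$

### A.6 Proof of Theorem 4

Here $\kappa=1$, $s\tau_1=\lambda$, and $w=\gamma^{2k}$.

**Part (a).** Lemmas 2 and 1(a) give
$$w(d-4\lambda)\le w\,\mathrm{tr}\,\Sigma^{j+2}\le\mathrm{tr}(\Sigma^jS)\le wd\qquad(j=0,1,2).\tag{10}$$
Lemma 3(b) and $|\mu|^2\le Z$ give
$$\big|V_k-\langle|\mu|^2/\sqrt Z\rangle\big|\le2.\tag{11}$$

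If $x=\infty$, then $Z/\lambda\to\infty$ uniformly by (10). Since $\langle|\mu|^2\rangle\le\lambda$, (11) gives $V_k=o(\sqrt\lambda)$.

If $x=0$, Lemma 4 with $P=I$ gives $\langle|\mu|^2|u|^2\rangle=o(\lambda)$. Lemma 1(d) then gives $\langle|\mu|^4\rangle=o(\lambda^2)$, and again $V_k=o(\sqrt\lambda)$.

Now let $0<x<\infty$ and $Y_t=|\mu_t|^2/\lambda$. Lemma 1(a), Lemma 1(d) and (3) give $\langle Y^2\rangle=O(1)$. By (10), uniformly over times and histories,
$$\mathrm{tr}(\Sigma^jS)/\lambda=x+o(1),\qquad Z/\lambda=Y+x+o(1).$$

Write $a\approx b$ if $\langle(a-b)^2\rangle\to0$. For $j=1,2$,
$$|\Sigma^{j/2}A|\approx\frac{|\Sigma^{j/2}X|}{\sqrt Z}\approx\frac{|\Sigma^{j/2}(X-\mu)|}{\sqrt Z}\approx\sqrt{\frac{\mathrm{tr}(\Sigma^jS)}Z}\approx\sqrt{\frac x{x+Y}}.$$
The first step is Lemma 3(b). The second uses $|\Sigma^{j/2}\mu|^2\le U$ and $\langle U/Z\rangle\le\sqrt{12\langle1/Z\rangle}\to0$, which follows from Lemma 4. The third is Lemma 3(b) applied to the Gaussian vector $\Sigma^{j/2}(X-\mu)$. The last uses the uniform estimates above.

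We have $|u|^2=|\Sigma A|^2/(\sigma^2+|\Sigma^{1/2}A|^2)$, which is a Lipschitz function of these two norms on $[0,1]^2$. Therefore
$$|u|^2\approx f(Y),\qquad\text{where } f(z)=\frac x{\sigma^2z+sx}.\tag{12}$$
The function $f$ is decreasing, and its positive fixed point is $y$.

Let $\delta=1-\gamma^2$. By (2), $Y_{t+1}=Y_t+\delta N_t$, where
$$N_t=2\xi_tu_t^\top\mu_t+\xi_t^2|u_t|^2-Y_t.$$
Lemma 1(c) and $\langle Y^2\rangle=O(1)$ give $\langle N^2\rangle=O(1)$. The increments of $(Y_t-y)^2$ have average zero, so
$$\langle(Y-y)(Y-|u|^2)\rangle=\tfrac\delta2\langle N^2\rangle\to0.$$
By (12) and Cauchy–Schwarz, we may replace $|u|^2$ by $f(Y)$ in this limit. Since $f$ is decreasing, $(Y-y)(Y-f(Y))\ge(Y-y)^2$. Thus $Y\approx y$. The function $z\mapsto z/\sqrt{x+z}$ is Lipschitz on $[0,\infty)$, so (11) gives $V_k/\sqrt\lambda\to y/\sqrt{x+y}$.

**Part (b).** For $p\in[0,1]$, the inequality of arithmetic and geometric means gives
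$$\frac{p(1-p)}{\sigma^2+p}=s+\sigma^2-(\sigma^2+p)-\frac{s\sigma^2}{\sigma^2+p}\le\beta^2,\tag{13}$$
with equality only at $p=\sigma\beta$.

Consider any policy. Since $|(I-\Sigma)A|^2\le A^\top(I-\Sigma)A\le1-q$, we have
$$\mu^\top A\le|A^\top\Sigma\mu|+|\mu|\sqrt{1-q}.$$
Let $\bar q=\langle q\rangle$. Lemma 1(b), (3) and Jensen's inequality give $\langle|\mu|^2\rangle\le\lambda\bar q/(\sigma^2+\bar q)$. Lemma 1(c), Cauchy–Schwarz and (13) then yield
$$V(\pi)\le2+\sqrt{\frac{\lambda\bar q(1-\bar q)}{\sigma^2+\bar q}}\le2+\beta\sqrt\lambda.\tag{14}$$

The positive solutions of $\sigma^2y^2+sxy=x$ are parametrized by $p=x/(x+y)\in(0,1)$, through
$$y=\frac p{\sigma^2+p},\qquad x=\frac{p^2}{(\sigma^2+p)(1-p)},\qquad v(x)^2=\frac{p(1-p)}{\sigma^2+p}.$$
By (13), the maximum of $v$ is $\beta$. It is attained only at $p=\sigma\beta$, which corresponds to $x=x_*$.

Since $\gamma\to1$ and $d/\lambda\to\infty$, there are integer lookaheads with $d\gamma^{2k}/\lambda\to x_*$. Part (a) and (14) now show that $V_*/\sqrt\lambda\to\beta$, and that all such lookaheads satisfy $V_k/V_*\to1$. Conversely, if $V_k/V_*\to1$, part (a) forces every limit point of $d\gamma^{2k}/\lambda$ in $[0,\infty]$ to equal $x_*$. Taking logarithms gives the stated condition on $k$. ∎
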